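# Estimating Unfairness from Label Proportions: The Number of Regions Needed under Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Sabato, Treister and Yom-Tov measure the unfairness of a classifier by the fraction of the population that is treated differently from a common baseline. They bound it from below using only the proportions of true and predicted labels in each region. We ask what it costs to replace this bound by an estimate. We assume that regions are equally weighted and drawn independently, and that the confusion matrix of a region is independent of its base rates, whose distribution is known. For $k\ge2$ labels and a sufficiently small additive accuracy $\epsilon$, we show that the *logarithm* of the required number of regions is $k^{3/4}/\epsilon$, up to factors polylogarithmic in $k/\epsilon$. The lower bound applies to every audit, provided that all base rates lie between constant multiples of $1/k$ and $1/\sqrt k$. The upper bound holds when the base rates are spread over a convex set of inverse-polynomial inradius. Under the condition of the lower bound and for large $k$, we also construct nearly fair and nearly completely unfair classifiers that cannot be told apart using $\exp(ck^{3/4})$ regions.

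**Keywords:** Equalized odds, unfairness measures, label proportions, ecological inference, minimax lower bounds

## 1. Introduction

An auditor who has no access to a classifier may still know how often it predicts each label in each region, and how often each label truly occurs there. Sabato and Yom-Tov (2020) and Sabato et al. (2024) showed that these label proportions can prove that a classifier is unfair. Their lower bound, $\mathrm{mindisc}_1$, is the smallest unfairness consistent with the proportions. It can be loose: in their binary census experiments, its median share of the true unfairness was 48% for linear classifiers and 23% for decision trees.

Without assumptions, $\mathrm{mindisc}_1$ is by definition the best valid lower bound, but there is a natural reason to hope for more. As an example, consider a proprietary diagnostic system that is used in many districts. Its mistakes vary between districts because their equipment differs, but the equipment is unrelated to the local mix of diseases. Each district then reveals one random linear combination of the rows of a random confusion matrix. A linear regression across districts recovers the error of the system. Can its unfairness be recovered as well, and from how many districts?

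In this work, we answer this question under the assumption that confusion matrices are independent of base rates. Let $m^*$ be the number of equally weighted regions needed to estimate the unfairness to within $\epsilon$. Suppose, for concreteness, that the vector of base rates is uniformly distributed subject to each entry lying in $[1/(2k),2/k]$. We show that for all $k\ge2$ and all $\epsilon$ below an absolute constant,

$$
\frac{c\,k^{3/4}}{\epsilon\,\ln^{2}(k/\epsilon)}\;\le\;\ln m^*\;\le\;\frac{C\,k^{3/4}\ln^{5/2}(k/\epsilon)}{\epsilon}. \tag{1}
$$

Thus the unfairness can be estimated consistently, but the accuracy improves only about as fast as $1/\ln m$ with the number of regions $m$, even for binary classifiers. The lower bound holds for exact label proportions and unlimited computation.

We first prove the lower bound. Its core is an example with many labels and two distributions over confusion matrices. They have the same expected error. Under one, the classifier is nearly fair. Under the other, its unfairness nearly equals its error, which is the largest value possible. If no base rate exceeds $O(1/\sqrt k)$, the label proportions of a region under the two distributions are $\exp(-\Omega(k^{3/4}))$-close in total variation. We then provide an audit that attains the upper bound in Eq. (1).

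**Paper structure.** Section 2 reviews related work, and Section 3 recalls the unfairness measure. Section 4 defines the statistical model. The lower bounds are proved in Section 5, and the audit is derived in Section 6. Section 7 discusses the remaining gaps. Two technical proofs are deferred to the appendices.

## 2. Related work

The measure that we study quantifies deviations from equalized odds (Hardt et al., 2016). It was proposed for binary classifiers by Sabato and Yom-Tov (2020) and extended to multiclass classifiers by Sabato et al. (2024). It was later named Disparate Conditional Prediction (Sabato et al., 2025). These works calculate or bound its best-case value given label proportions. Kallus et al. (2022) bound disparities in a different setting, in which the protected attribute is unobserved.

Independence between the behavior of a region and its composition is a classical assumption in ecological inference (Goodman, 1953; King, 1997). It yields a linear model with random coefficients, in which a compactly supported coefficient distribution can be estimated consistently (Beran and Millar, 1994). The closest statistical results are those of Hohmann and Holzmann (2016) and Gaillac and Gautier (2022). They obtain logarithmic minimax rates for estimating the coefficient density when the regressors have a limited range. Those results concern a scalar response in a fixed dimension. They do not give lower bounds for a single functional such as unfairness, or its dependence on the number of labels.

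Our proofs use moment matching and polynomial approximation, as is customary for non-smooth functionals (Lepski et al., 1999; Cai and Low, 2011). The exponent $3/4$ is that of the approximate degree of the Surjectivity function (Sherstov, 2018; Bun et al., 2018). The connection is that a conditional distribution of predictions contains a uniform baseline as a component exactly when it predicts every label.

We borrow several ideas from this literature. Lemma 5 is a variant of the dual polynomial of Špalek (2008), with the tail decay exploited by Bun et al. (2018). The two-level construction in Section 5.2 is a probabilistic form of the dual block composition that they use. Lemma 10 follows the plan of the Surjectivity upper bounds, starting from the Chebyshev approximation of AND (Nisan and Szegedy, 1994).

A degree bound does not by itself limit an auditor, who may apply any function to the exact proportions. The additional steps here are hiding the high moments using the classifier's own predictions, handling the optimization over the baseline, and obtaining the joint dependence on $k$ and $\epsilon$.

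## 3. Preliminaries

The label set is $\mathcal Y=\{0,\dots,k-1\}$, and $\Delta$ is the simplex over $\mathcal Y$. Its vertices are $\mathbf e_y$ and its center is $\mathbf u$. Inequalities between vectors are coordinate-wise, and $\alpha(I):=\sum_{z\in I}\alpha_z$. We write $[x]_+:=\max(0,x)$, and TV denotes total variation distance.

There are $m$ regions, each of weight $1/m$. Region $g$ has a vector of true label proportions, or *base rates*, $\pi_g\in\Delta$. It also has a confusion matrix $A_g$, whose row $\alpha_g^y\in\Delta$ is the distribution of the prediction given the true label $y$. The predicted proportions are $\hat p_g=A_g^T\pi_g$. The auditor sees only $\mathrm{Inputs}:=\{(\pi_g,\hat p_g)\}_{g\le m}$.

For a baseline $b\in\Delta$, the largest weight with which $b$ can appear as a mixture component of $\alpha\in\Delta$ is

$$
r_b(\alpha):=\max\{t\ge0: tb\le\alpha\}=\int_0^1\mathbb I[\alpha\ge tb]\,dt. \tag{2}
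$$

The measure of Sabato et al. (2024, Eq. (6)) is therefore

$$
\mathrm{unfairness}=1-\sum_{y\in\mathcal Y}\max_{b\in\Delta}\frac1m\sum_{g=1}^m\pi_g^y\,r_b(\alpha_g^y).
$$

Taking $b=\mathbf e_y$ shows that the unfairness never exceeds the error. The bound $\mathrm{mindisc}_1$ is the minimal unfairness over all confusion matrices that are consistent with Inputs.

## 4. Auditing under independence

We assume that the pairs $(\pi_g,A_g)$ are drawn independently from a product distribution $\lambda\otimes\mu$. The base-rate distribution $\lambda$ is known. The distribution $\mu$ over confusion matrices is arbitrary and unknown. In particular, the rows of a matrix may depend on each other.

**Definition 1** An *audit* is a function of Inputs. It is *$\epsilon$-accurate on $m$ regions* if, for every $\mu$, it is within $\epsilon$ of the unfairness with probability at least $2/3$. We denote by $m^*(\lambda,\epsilon)$ the smallest $m_0$ such that an $\epsilon$-accurate audit exists for every $m\ge m_0$.

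Some conditions on $\lambda$ are unavoidable. If $\lambda$ is supported on the vertices of $\Delta$, then rows of confusion matrices are observed directly. If $\lambda$ is concentrated on $\mathbf u$, then the identity matrix and a random permutation matrix produce the same Inputs. We use the first condition below for the lower bound and the second for the upper bound.

**Definition 2** For $\kappa\ge1$, $\lambda$ is *$\kappa$-balanced* if almost surely $1/(\kappa k)\le\pi^y\le\kappa/\sqrt k$ for all $y$. For $\tau\in(0,1]$, $\lambda$ is *$\tau$-spread* if $\lambda\ge\tau\cdot\mathrm{Uniform}(\mathcal B)$ for some closed convex set $\mathcal B\subseteq\Delta$ that contains a $(k-1)$-dimensional Euclidean ball of radius $\tau$.

The distribution used in Eq. (1) is $2$-balanced and $1/(2k)$-spread. Thus Eq. (1) follows from Theorems 9 and 11 below.

For a random vector $\alpha\in\Delta$, let $V(\alpha):=\sup_b\mathbb E[r_b(\alpha)]$. Denote $\bar\pi:=\mathbb E_\lambda[\pi]$, and define

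$$
U(\mu):=1-\sum_y\bar\pi^y\,V(\alpha^y),
$$

where $\alpha^y$ is row $y$ of $A\sim\mu$. The unfairness is close to this number once $m$ is polynomially large.

**Lemma 3** $\mathbb E\,|\mathrm{unfairness}-U(\mu)|\le 7k\,m^{-1/3}$.

**Proof** By independence, $\bar\pi^y\,\mathbb E[r_b(\alpha^y)]=\mathbb E[\pi^yr_b(\alpha^y)]$. By Eq. (2), the absolute difference is therefore at most

$$
\sum_y\sup_{v\in[0,1]^k}\Big|\frac1m\sum_g\pi_g^y\,\mathbb I[\alpha_g^y\ge v]-\mathbb E\big[\pi^y\,\mathbb I[\alpha^y\ge v]\big]\Big|.
$$

The indicators form at most $(m+1)^k$ patterns on $m$ points. By symmetrization and Massart's finite class lemma, the expectation of term $y$ is at most $2\sqrt{2\bar\pi^y\ln(2(m+1)^k)/m}$. Since $\sum_y\sqrt{\bar\pi^y}\le\sqrt k$, the total is at most $4k\sqrt{\ln(m+1)/m}$. Finally, $\ln(m+1)\le3m^{1/3}$. ∎

**Lemma 4** Suppose that $U(\mu_1)-U(\mu_0)>4\epsilon$, and that the laws of a single pair $(\pi,\hat p)$ under $\mu_0$ and $\mu_1$ are within TV distance $\chi$. Then no audit is $\epsilon$-accurate for any $m$ with $(700k/\epsilon)^3\le m\le1/(4\chi)$.

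**Proof** By Lemma 3 and Markov's inequality, for each $h\in\{0,1\}$ such an audit is within $2\epsilon$ of $U(\mu_h)$ with probability at least $0.65$ under $\mu_h$. These two events are disjoint, so the two laws of Inputs are at TV distance at least $0.3$. However, this distance is at most $m\chi\le1/4$. ∎

## 5. Lower-bounding the number of regions

### 5.1 Distributions with matching moments

We say that two finitely supported distributions on $\mathbb R$ *agree to degree $D$* if they assign the same expectation to every polynomial of degree at most $D$. We need pairs in which one distribution often takes the value zero while the other avoids it. The following lemmas are proved in Appendices A and B.

**Lemma 5** Let $B\ge2$ and $D\ge1$ be integers, and let $L=8BD$. There are distributions $P^\circ,P^+$ on $\{0,\dots,4BD^2\}$ that agree to degree $D$, such that $P^+(0)=0$ and $P^\circ(0)\ge B/(B+4)$. Under both, $\mathbb E[e^{X/L}]\le e^{9/L}$.

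The support in Lemma 5 grows quadratically with $D$. Allowing a tiny mass at and below zero makes it almost linear. This is the source of the factor $1/\epsilon$ in Eq. (1).

**Lemma 6** Let $D,\ell\ge1$ be integers with $2^\ell\ge24D^2$, and let $H=32\ell^2$. There are distributions $W^\circ,W^+$ on the integers in $[-HD,HD]$ that agree to degree $2D$, such that

$$
W^\circ(\xi=0)\ge\tfrac14,\qquad \max\{W^\circ(\xi<0),\,W^+(\xi\le0)\}\le6D2^{-\ell}.
$$

Under both, $\mathbb E[\exp(\xi^2/(2DH^2))]\le e^{1/D}$.

### 5.2 Hiding rows in the label proportions

Both lower bounds use one construction, which has the following ingredients:

- An integer $1\le n\le k-1$ and a number $a\ge0$.
- Distributions $\Psi_0,\Psi_1$ on $\{0,\dots,n\}$ that agree to degree $J-1$, where $J\ge1$.
- Distributions $\nu^\circ,\nu^+$ that agree to degree $D$, and are supported in a common sub-interval of $[0,\infty)$ of length $T$.

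A *signal of type* $h\in\{0,1\}$ is a random vector $S$, generated as follows. Draw $t\sim\Psi_h$ and *mark* a uniformly random $t$-subset of $\{1,\dots,n\}$. Independently for each $1\le z\le n$, draw $S_z$ from $\nu^\circ$ if $z$ is marked and from $\nu^+$ otherwise. Set $S_z=a$ for $n<z<k$, and $S_0=1-\sum_{z\ge1}S_z$. If $S_0<a$, we say that the signal *overflows*, and replace it by $\mathbf u$. Thus $S\in\Delta$. Let $\omega$ be an upper bound on the overflow probability for both types.

A *mask* is a random vector $Z\in\Delta$ in which $Z_1,\dots,Z_{k-1}$ are independent, each being the sum of $D$ independent uniform variables on $[0,1/(kD)]$. The remaining mass is $Z_0$.

**Lemma 7** Let $Z$ be a mask and let $S^1,\dots,S^N$ be signals of type $h$, all independent, where $N\le k$. Let $w_1,\dots,w_N\in[0,\rho]$ and $\theta>0$. If $D\ge2\ln k$ and $30\rho Tk\le\theta$, then the laws of $\sum_iw_iS^i+\theta Z$ for $h=0$ and $h=1$ are within TV distance $k(2\omega+e^{-DJ/2})$.

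**Proof** By changing the types of the signals one at a time, it suffices to prove the bound $2\omega+e^{-DJ/2}$ for $wS+\theta Z$, where $w\le\rho$. At a cost of $2\omega$, we may omit the replacement on overflow. Coordinate $0$ is determined by the others. The coordinates beyond $n$ are independent of coordinates $1,\dots,n$, and their law does not depend on $h$. It thus suffices to consider coordinates $1,\dots,n$.

Let $F^\circ$ and $F^+$ be the laws of $wX+\theta Z_1$ for $X\sim\nu^\circ$ and $X\sim\nu^+$, respectively, and let $E=F^\circ-F^+$. For a smooth $\phi$ with $|\phi|\le1$, let $\Phi(x)=\mathbb E[\phi(x+\theta Z_1)]$. Each uniform summand of $\theta Z_1$ turns one derivative into a difference quotient with step $\theta/(kD)$. Hence $|\Phi^{(D)}|\le(2kD/\theta)^D$.

Expand $\Phi$ to degree $D-1$ on the range of $wX$. The polynomial part has the same expectation under $\nu^\circ$ and $\nu^+$. Taking the supremum over $\phi$ gives

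$$
\|E\|_1\le\frac{2(\rho T)^D}{D!}\Big(\frac{2kD}{\theta}\Big)^D\le2\Big(\frac{2e}{30}\Big)^D\le e^{-D}.
$$

Given the marks, the joint law of the $n$ coordinates is $\bigotimes_z(F^++\mathbb I[z\text{ is marked}]\,E)$. Their unconditional law is therefore

$$
\sum_{I\subseteq\{1,\dots,n\}}\frac{\mathbb E_{t\sim\Psi_h}\binom t{|I|}}{\binom n{|I|}}\;\bigotimes_{z\in I}E\;\otimes\;\bigotimes_{z\notin I}F^+.
$$

The coefficients lie in $[0,1]$, and they do not depend on $h$ when $|I|<J$. Since $ne^{-D}\le e^{-D/2}\le1/2$, the TV distance is at most $\frac12\sum_{j\ge J}(ne^{-D})^j\le e^{-DJ/2}$. ∎

In the first application, $J$ is of order $\sqrt k$ and $\omega=\exp(-\Omega(k/D))$. The two terms of the bound are then equalized at $D\approx k^{1/4}$, which gives the exponent $k^{3/4}$.

### 5.3 Nearly fair and nearly completely unfair classifiers

**Theorem 8** For every $\epsilon\in(0,1)$ there are $c,k_0>0$ such that the following holds. Let $k\ge k_0$, $\rho\in[k^{-1/2},(\ln k)^{-3}]$ and $q\in[0,1]$. There are distributions $\mu_0,\mu_1$ over confusion matrices such that:

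1. For every $\lambda$, the expected error is $q(1-1/k)$ under both, while $U(\mu_0)\le\epsilon$ and $U(\mu_1)\ge q-\epsilon$.
2. For every $\pi\in\Delta$ with $\max_y\pi^y\le\rho$, the laws of $A^T\pi$ under $\mu_0$ and $\mu_1$ are within TV distance $\exp(-c\sqrt{k/\rho})$.

**Proof** Let $\gamma=1/\lceil4/\epsilon\rceil$, and set

$$
n=\lfloor\gamma k/10\rfloor,\qquad a=\frac{1-\gamma}k,\qquad D=\Big\lfloor\frac{\gamma}{16\sqrt\rho}\Big\rfloor,\qquad J=\big\lfloor\gamma\sqrt{n/48}\big\rfloor.
$$

For large $k$, we have $J\ge1$ and $D\ge2\ln k$.

Apply Lemma 5 with $B=2$ and degree $D$, and let $\nu^\circ,\nu^+$ be the laws of $aX$ for $X\sim P^\circ,P^+$. We may take $T=8D^2/k$. Apply the lemma again with $B=4/\gamma$ and degree $J$, and let $\Psi_0,\Psi_1$ be the laws of $3X/\gamma$ for $X\sim P^\circ,P^+$, respectively. Their values are at most $48J^2/\gamma^2\le n$. A signal of type $0$ has no marks with probability at least $1-\gamma$. A signal of type $1$ always has at least $3/\gamma$ marks.

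To draw a matrix from $\mu_h$, independently draw signals $(S^y)_{y\in\mathcal Y}$ of type $h$, one mask $Z$, and one uniformly random permutation $\Pi$ of the coordinates. Set

$$
\alpha^y=(1-q)\,\mathbf e_y+q\,\Pi\big((1-\gamma^2)S^y+\gamma^2Z\big).
$$

Each diagonal entry has expectation $1-q+q/k$, which gives the claimed error.

*The label proportions.* An overflow implies $\sum_{z=1}^nS_z/a>\gamma k\ge10n$. Conditioning on the marks and using the exponential moment in Lemma 5, we may take $\omega=\exp(-n/(16D))$. For a fixed $\pi$, the vector $A^T\pi$ is a function of $\Pi$ and of $\sum_y(1-\gamma^2)\pi^yS^y+\gamma^2Z$. Lemma 7 applies with $\theta=\gamma^2$, because $30\rho Tk=240\rho D^2\le\gamma^2$.

With constants depending on $\gamma$, we have $DJ=\Omega(\sqrt{k/\rho})$ and $n/D=\Omega(k\sqrt\rho)$. Since $\rho\ge k^{-1/2}$, we also have $k\sqrt\rho\ge\sqrt{k/\rho}$. This proves the second claim.

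*The unfairness under $\mu_0$.* If $S^y$ has no marks, then all of its coordinates are at least $a$. In this case $\alpha^y\ge(1-\gamma)^2b$, where $b=(1-q)\mathbf e_y+q\mathbf u$. Hence $V(\alpha^y)\ge(1-\gamma)^3\ge1-\epsilon$.

*The unfairness under $\mu_1$.* Fix $y$ and any baseline $b$. Let $I=\{z\ne y:b_z>\gamma/k\}$, let $S=\Pi S^y$, and let $O$ be the set of zero coordinates of $S$.

Since $S^y_0>0$, the permuted mask is at most $1/k$ on $O$. Thus every $z\in O\cap I$ has $\alpha^y_z\le\gamma^2/k$, and if such a $z$ exists then $r_b(\alpha^y)\le\gamma$. In addition, $b$ has mass at most $\gamma$ outside $I\cup\{y\}$, so we always have $r_b(\alpha^y)\le\alpha^y(I\cup\{y\})+\gamma$. Combining the two bounds,

$$
r_b(\alpha^y)\le1-q+2\gamma+S_y+S(I)\,\mathbb I[O\cap I=\emptyset]. \tag{3}
$$

Condition on $S^y$, and consider one of its nonzero coordinates together with its $|O|$ zero coordinates. By symmetry, the probability that the first is the only one of these that $\Pi$ maps into $I$ is at most $1/(|O|+1)$. The last term of Eq. (3) thus has expectation at most $\mathbb E[1/(|O|+1)]$.

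Before the replacement on overflow, the number of zeros stochastically dominates a binomial variable with $3/\gamma$ trials and success probability $1/3$. Hence $\mathbb E[1/(|O|+1)]\le\gamma+\omega$. Since $\mathbb E[S_y]=1/k$, for large $k$ we get

$$
V(\alpha^y)\le1-q+3\gamma+\omega+1/k\le1-q+\epsilon. \qquad\blacksquare
$$

For a $\kappa$-balanced $\lambda$ and large $k$, take $q=1$ and $\rho=\kappa/\sqrt k$. Then $\exp(\Omega(k^{3/4}))$ regions are needed even to distinguish $U\le0.01$ from $U\ge0.99$. Smaller values of $q$ show that accurate classifiers are affected as well.

In this example, $\mathrm{mindisc}_1$ remains small however many regions are observed. To see this, couple each region under $\mu_1$ with a region under $\mu_0$ that has the same base rates, so that their predicted proportions differ with probability $\exp(-\Omega(k^{3/4}))$. Wherever they agree, the matrix drawn from $\mu_0$ is consistent with Inputs. Every other region adds at most $1/m$ to the unfairness. By Lemma 3, under $\mu_1$,

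$$
\mathbb E[\mathrm{mindisc}_1]\le\epsilon+7km^{-1/3}+\exp(-\Omega(k^{3/4})).
$$

### 5.4 The dependence on the accuracy

**Theorem 9** For every $\kappa\ge1$ there are $c,\epsilon_0>0$ such that for all $k\ge2$, all $\epsilon\in(0,\epsilon_0]$ and every $\kappa$-balanced $\lambda$,

$$
\ln m^*(\lambda,\epsilon)\ge cK,\qquad\text{where } K:=\frac{k^{3/4}}{\epsilon\ln^2(k/\epsilon)}.
$$

Moreover, no audit is $\epsilon$-accurate for any $m$ with $(700k/\epsilon)^3\le m\le e^{cK}$.

**Proof** Implicit constants depend only on $\kappa$. We repeatedly use the fact that $k/\epsilon\ge1/\epsilon_0$ is large, so that any fixed positive power of it dominates its logarithms. In particular, $K/\ln(k/\epsilon)$ is as large as we wish, and the stated range contains integers. By Lemma 4, it suffices to find $\mu_0,\mu_1$ with $U(\mu_1)-U(\mu_0)\ge5\epsilon$ and $\chi=\exp(-\Omega(K))$. Set

$$
\delta=1200\kappa\epsilon,\qquad\ell=\lceil4\log_2(k/\epsilon)\rceil,\qquad H=32\ell^2,
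$$

so that $K=\Theta(k^{3/4}/(\delta H))$.

Suppose first that $\delta H>1/2$. Then $K=O(k^{3/4})$. Also, $\ln(k/\epsilon)=\Omega(\epsilon^{-1/2})$, so $k$ is arbitrarily large when $\epsilon_0$ is small. Theorem 8, applied with $1/4$ in place of $\epsilon$, $q=1$ and $\rho=\kappa/\sqrt k$, provides the required pair.

We henceforth assume that $\delta H\le1/2$. Let $c_1=1/(180\kappa^2)$ and $D=\lfloor c_1k^{1/4}/(\delta H)\rfloor$. Then $2\ln k\le D\le k/\epsilon$. Thus Lemma 6 applies, with $6D2^{-\ell}\le6(\epsilon/k)^3$. Every value $\xi$ of $W^\circ$ or $W^+$ satisfies $|\delta\xi|\le c_1k^{1/4}$.

For a signal $S$, denote $M:=k\min_zS_z\in[0,1]$, and let $\mathbb E_h$ denote expectation under type $h$. We construct signals such that

$$
J\ge\frac{\sqrt k}{20},\qquad T\le\frac{2c_1}{\sqrt k},\qquad\omega\le e^{-\Omega(K)},\qquad\mathbb E_0[M]-\mathbb E_1[M]\ge\frac\delta{40}. \tag{4}
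$$

*Signals for $k\ge3$.* Let $n=k-2$ and $a=(1+\delta)^2/(8k)$. Let $\nu^\circ,\nu^+$ be the laws of $(1+\delta\xi)^2/(8k)$ for $\xi\sim W^\circ,W^+$. They agree to degree $D$, and $T\le(4c_1k^{1/4}+c_1^2\sqrt k)/(8k)\le c_1/\sqrt k$.

Let $J=1+\lfloor\sqrt{n/112}\rfloor\ge\sqrt k/20$. If $J=1$, let $\Psi_0,\Psi_1$ be the point masses at $0$ and $1$. Otherwise, let them be $P^\circ,P^+$ of Lemma 5 with $B=28$ and degree $J-1$. In both cases, $\Psi_0(0)\ge7/8$ and $\Psi_1(0)=0$.

An overflow implies $\sum_z(1+\delta\xi_z)^2>4k$, and hence $\sum_z\xi_z^2>k/\delta^2$. By the exponential moment in Lemma 6 and the assumption $\delta H\le1/2$, its probability is at most

$$
\exp\Big(\frac kD-\frac k{2D\delta^2H^2}\Big)\le\exp\Big(-\frac k{4D\delta^2H^2}\Big)\le\exp\Big(-\frac{k^{3/4}}{4\delta H}\Big)=:\omega.
$$

Except with probability $\omega+6k(\epsilon/k)^3\le\epsilon^2$, there is no overflow, all marked $\xi_z$ are non-negative, and all unmarked $\xi_z$ are at least $1$. On this event $S_{k-1}=a$. Therefore $M=1/8$ if some marked $\xi_z$ is zero, and $M=(1+\delta)^2/8$ otherwise. A marked zero occurs with probability at most $1/8$ under type $0$, and at least $1/4$ under type $1$. Hence $\mathbb E_0[M]-\mathbb E_1[M]\ge\delta/32-2\epsilon^2\ge\delta/40$.

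*Signals for $k=2$.* Let $n=J=1$ and $a=0$, and let $\Psi_0,\Psi_1$ be the point masses at $0$ and $1$. Let $\nu^\circ,\nu^+$ be the laws of $(1+\delta(\xi-1))/2$ for $\xi\sim W^\circ,W^+$. Then $T\le2^{1/4}c_1\le2c_1/\sqrt k$. Since $\delta|\xi-1|\le1$, there is no overflow, and

$$
M=1-\delta|\xi-1|=1-\delta(\xi-1)-2\delta[1-\xi]_+.
$$

The means of $\xi$ agree, so $\mathbb E_0[M]-\mathbb E_1[M]\ge\delta/2-12(\epsilon/k)^3\ge\delta/40$. This establishes Eq. (4) for all $k$.

*The confusion matrices.* Partition $\mathcal Y$ into a set $\mathcal Y_1$ of size $\lfloor k/2\rfloor$ and its complement $\mathcal Y_0$. As $\lambda$ is balanced, each has $\pi$-mass at least $1/(3\kappa)$. To draw from $\mu_h$, independently draw a mask $Z$, a uniformly random permutation $\Pi$, and signals $S^y$ of type $h$. For $y\in\mathcal Y_0$, set $\alpha^y=\Pi Z$. For $y\in\mathcal Y_1$, set $\alpha^y$ to $\Pi S^y$ or to $\mathbf u$, according to an independent fair coin.

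Condition on $\pi$, $\Pi$ and the coins. Lemma 7 applies with $\rho=\kappa/\sqrt k$ and $\theta=\pi(\mathcal Y_0)$, because $30\rho Tk\le60\kappa c_1=1/(3\kappa)$. Since $DJ=\Omega(K)$, it gives $\chi=\exp(-\Omega(K))$.

*The unfairness.* We claim that $V(\alpha^y)=(1+\mathbb E_h[M])/2$ for $y\in\mathcal Y_1$. The baseline $\mathbf u$ attains this value. For any $b\in\Delta$, write $kb_z=1+s_z$ and $s^*=\max_zs_z\ge0$. Then $r_b(\mathbf u)=1/(1+s^*)$.

Let $z$ be the image under $\Pi$ of the first smallest coordinate of $S^y$, and let $r=r_b(\Pi S^y)$. Then $r(1+s_z)\le M$. Using $0\le r\le1$ and $-1\le s_z\le s^*$,

$$
r\le M+[-s_z]_+\le M+\frac{s^*-s_z}{1+s^*}.
$$

The label $z$ is uniformly distributed, so $\mathbb E[s_z]=0$. Thus $r_b(\mathbf u)+\mathbb E_h[r]\le1+\mathbb E_h[M]$, which proves the claim.

The rows in $\mathcal Y_0$ have the same law for both types. We conclude that

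$$
U(\mu_1)-U(\mu_0)\ge\frac1{3\kappa}\cdot\frac12\cdot\frac\delta{40}=5\epsilon. \qquad\blacksquare
$$

## 6. Estimating unfairness from label proportions

The audit is based on two observations. The value $V(\alpha^y)$ is nearly determined by expectations of polynomials of degree about $k^{3/4}/\epsilon$. These expectations can be extrapolated from the observed base rates to the vertex $\mathbf e_y$.

### 6.1 A reduction to polynomials

We use Bernstein's inequality (see Boas, 1954): if $\phi(t)$ is a finite linear combination of functions $e^{ist}$ with real frequencies $|s|\le R$, then $\sup_{\mathbb R}|\phi'|\le R\sup_{\mathbb R}|\phi|$.

**Lemma 10** Let $\gamma\in(0,1/2)$. There are polynomials $\{Q_b\}_{b\in\Delta}$ of degree at most

$$
d=O\big(k^{3/4}\gamma^{-1}\ln^{3/2}(k/\gamma)\big),
$$

with $|Q_b|\le2$ on $\Delta$, such that every random $\alpha\in\Delta$ satisfies $|\sup_b\mathbb E[Q_b(\alpha)]-V(\alpha)|\le5\gamma$.

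**Proof** Let $\delta=\gamma/\sqrt k$ and fix $v\in[0,1]^k$. We approximate $\mathbb I[\alpha\ge v]$ as a function of $x=(\sqrt{\alpha_z})_z$, which is a Euclidean unit vector.

*One coordinate.* Let $N=\lceil32/\delta\rceil$. Consider the probability density on the circle that is proportional to $\big(\sin(Ns/2)/(N\sin(s/2))\big)^{2j}$. It is an even trigonometric polynomial of degree at most $jN$. The ratio in parentheses is at least $1/2$ for $|s|\le1/N$, and at most $1/4$ in absolute value outside $[-\delta/2,\delta/2]$. The mass outside this interval is thus at most $4N4^{-j}$. This is at most $\gamma/k$ for some $j=O(\ln(k/\gamma))$.

Let $\psi_z$ be the convolution of this density with the indicator of the possibly empty arc $\{|s|<\sqrt{v_z}-\delta/2\}$. It is an even trigonometric polynomial of degree at most $jN$, with values in $[0,1]$. It is at most $\gamma/k$ on $[\sqrt{v_z},1]$, and at least $1-\gamma/k$ on $[0,\sqrt{v_z}-\delta)$.

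*All coordinates.* Squaring a rescaled Chebyshev polynomial gives a polynomial $p$ of degree $J=O(\sqrt k\ln(1/\gamma))$, with $p(0)=1$ and $0\le p\le\gamma$ on $[1,k]$. For $x\in\mathbb R^k$, define $G(x)=\mathbb E[p(\sum_zX_z)]$, where the $X_z$ are independent Bernoulli variables with means $\psi_z(x_z)$. Then $G$ is a multilinear polynomial of degree at most $J$ in these means, and it takes values in $[0,1]$. It exceeds $\prod_z(1-\psi_z(x_z))$ by an amount in $[0,\gamma]$. Consequently, for $\alpha\in\Delta$,

$$
\mathbb I[\alpha\ge v]-\gamma\;\le\;G(\sqrt\alpha)\;\le\;\mathbb I\big[\forall z,\ \sqrt{\alpha_z}\ge\sqrt{v_z}-\delta\big]+2\gamma. \tag{5}
$$

*The degree.* Every frequency vector of the trigonometric polynomial $G$ has at most $J$ nonzero entries. Its Euclidean norm is therefore at most $R:=jN\sqrt J$. For a unit vector $x$, Bernstein's inequality bounds the $i$-th derivative of $t\mapsto G(tx)$ by $R^i$.

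Set $d=\lceil3R\rceil$. On the unit sphere, the Taylor polynomial of $G$ of degree $2d$ at the origin has error at most $R^{2d+1}/(2d+1)!\le2^{-6R}\le\gamma$. Since $G$ is even in every coordinate, this Taylor polynomial is a polynomial $G_v$ of degree at most $d$ in the variables $\alpha_z=x_z^2$. Its coefficients are continuous in $v$. Define $Q_b:=\int_0^1G_{tb}\,dt$, and note that $|Q_b|\le1+\gamma$ on $\Delta$.

*The baseline.* By Eq. (2) and Eq. (5), $Q_b\ge r_b-2\gamma$, which gives one direction. For the other, Eq. (5) gives $Q_b(\alpha)\le t+3\gamma$, where $t=t(\alpha)$ is the largest number in $[0,1]$ such that $\sqrt{\alpha_z}\ge\sqrt{tb_z}-\delta$ for all $z$. If $t>\gamma$ and $b_z>\gamma/k$, the AM–GM inequality yields

$$
\alpha_z\ge\big(\sqrt{tb_z}-\gamma/\sqrt k\big)^2\ge(t-\gamma)(b_z-\gamma/k).
$$

Hence $\alpha\ge[t-\gamma]_+\,b'$, where $b'_z=[b_z-\gamma/k]_+$ and $\|b'\|_1\ge1-\gamma$. The baseline $b''=b'/\|b'\|_1$ does not depend on $\alpha$, and it satisfies $r_{b''}(\alpha)\ge t-2\gamma$. Therefore $\mathbb E[Q_b(\alpha)]\le\mathbb E[r_{b''}(\alpha)]+5\gamma\le V(\alpha)+5\gamma$. ∎

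### 6.2 The audit

The audit is listed as Alg. 1. The existence of the weights in its second step is part of the proof below. We make no claim about its running time.

> **Algorithm 1** Estimating unfairness under independence
>
> **Input:** Inputs, $\lambda$, accuracy $\epsilon$
>
> **Output:** An estimate $\hat U$ of the unfairness
>
> 1. Take $d$ and $\{Q_b\}$ from Lemma 10, with $\gamma=\epsilon/30$.
> 2. For each $y$, find the polynomial $K_y$ on $\Delta$ of degree at most $d$ such that $\mathbb E_\lambda[K_y(\pi)f(\pi)]=f(\mathbf e_y)$ for all polynomials $f$ of degree at most $d$.
> 3. For each $y$, set $\hat V_y\leftarrow\sup_b\frac1m\sum_gK_y(\pi_g)\,Q_b(\hat p_g)$.
> 4. Return $\hat U=1-\sum_y\bar\pi^y\hat V_y$.

We use the inequality of Brudnyi and Ganzburg (1973). If $\mathcal B\subseteq\mathbb R^n$ is a convex body, $\mathcal E\subseteq\mathcal B$ has positive volume, and $f$ is a polynomial of degree at most $d$, then

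$$
\sup_{\mathcal B}|f|\le\big(4n\,\mathrm{vol}(\mathcal B)/\mathrm{vol}(\mathcal E)\big)^d\sup_{\mathcal E}|f|.
$$

**Theorem 11** There is an absolute constant $C$ such that for all $k\ge2$, all $\epsilon\in(0,1)$ and every $\tau$-spread $\lambda$, Alg. 1 is $\epsilon$-accurate whenever

$$
\ln m\ge C\,\frac{k^{3/4}}\epsilon\,\ln^{3/2}(k/\epsilon)\,\ln(k/\tau).
$$

**Proof** Let $f$ have degree at most $d$, and let $\mathcal B$ be as in Definition 2. By Markov's inequality, $f^2\le(2/\tau)\mathbb E_\lambda[f^2]$ on at least half of $\mathcal B$. Thus $\sup_{\mathcal B}f^2\le(8k)^{2d}(2/\tau)\mathbb E_\lambda[f^2]$.

A univariate polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|t|)^d$ for $|t|\ge1$. Applying this on the line from the center of the ball in $\mathcal B$ to $\mathbf e_y$ gives $|f(\mathbf e_y)|\le(3/\tau)^d\sup_{\mathcal B}|f|$. Hence

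$$
f(\mathbf e_y)^2\le\Gamma\,\mathbb E_\lambda[f^2],\qquad\text{where }\Gamma:=(2/\tau)(24k/\tau)^{2d}.
$$

By the Riesz representation theorem, $K_y$ exists and $\mathbb E_\lambda[K_y^2]\le\Gamma$.

Let $Q$ have degree at most $d$. For a fixed matrix $A$, the polynomial $\pi\mapsto Q(A^T\pi)$ takes the value $Q(\alpha^y)$ at $\mathbf e_y$. Since $A$ and $\pi$ are independent,

$$
\mathbb E[K_y(\pi)\,Q(\hat p)]=\mathbb E[Q(\alpha^y)]. \tag{6}
$$

It remains to bound the sampling error uniformly in $b$. The polynomials of degree at most $d$ on $\Delta$ form a space of dimension $N\le k^d$. Choose points $x_1,\dots,x_N\in\Delta$ that maximize the absolute determinant of the evaluation matrix of a basis. By Cramer's rule, the associated interpolation polynomials $\phi_i$ are bounded by $1$ on $\Delta$.

We have $Q_b=\sum_iQ_b(x_i)\phi_i$ with $|Q_b(x_i)|\le2$. The empirical mean of each $K_y(\pi)\phi_i(\hat p)$ has variance at most $\Gamma/m$. Combining this with Eq. (6), Lemma 10 and Lemma 3,

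$$
\mathbb E\,|\hat U-\mathrm{unfairness}|\le\frac\epsilon6+2k^d\sqrt{\Gamma/m}+7km^{-1/3}.
$$

This is at most $\epsilon/3$ under the stated condition on $m$. The theorem follows from Markov's inequality. ∎

## 7. Discussion

Under independence, and with base rates that are sufficiently spread, the bound $\mathrm{mindisc}_1$ can be improved all the way to a consistent estimate of the unfairness. For balanced base rates, however, any such estimate requires a number of regions that is exponential in $k^{3/4}/\epsilon$, up to logarithmic factors in the exponent. The error behaves very differently. It is linear in the confusion matrices, so Eq. (6) with $d=1$ estimates it from $\mathrm{poly}(k/(\tau\epsilon))$ regions.

Our constants are not optimized, so the results describe growth rates and not the requirements of a particular data set. The logarithmic gap in Eq. (1) remains open.

There is also a gap for unbalanced base rates. The uniform distribution on all of $\Delta$ is $1/k$-spread, and it has an entry above $\rho$ with probability at most $k(1-\rho)^{k-1}$. Theorem 8 with $\rho=k^{-1/3}$, Lemma 4 and Theorem 11 then show that, for a small fixed $\epsilon$, $\ln m^*$ lies between $\Omega(k^{2/3})$ and $O(k^{3/4}\ln^{5/2}k)$. We do not know the correct exponent in this case.

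## Appendix A. Proof of Lemma 5

Both appendices use the following bound, valid for $0\le i\le D$:

$$
\beta_i:=\frac{(D!)^2}{(D-i)!\,(D+i)!}=\prod_{j=1}^i\Big(1-\frac i{D+j}\Big)\le e^{-i^2/(2D)}. \tag{7}
$$

Let $\Lambda=\{0,1,B\}\cup\{4Bi^2:1\le i\le D\}$. For $t\in\Lambda$, let $\sigma(t)$ be proportional to $\prod_{s\in\Lambda\setminus\{t\}}(t-s)^{-1}$, normalized so that $\sigma(0)=1$. These are divided-difference weights on $D+3$ nodes. Hence $\sigma$ annihilates all polynomials of degree at most $D$. Its signs alternate, so $\sigma(1)<0$. For $t\ne0$,

$$
|\sigma(t)|=\prod_{s\in\Lambda\setminus\{0,t\}}\frac s{|s-t|}.
$$

Wallis' product gives $\prod_i4i^2/(4i^2-1)<1.6$. Therefore $|\sigma(1)|\le3.2$ and $|\sigma(B)|\le3.2/B$. Moreover, $\prod_{j\le D,\,j\ne i}j^2/|j^2-i^2|=2\beta_i$, and so

$$
|\sigma(4Bi^2)|=\frac{2\beta_i}{(4Bi^2-1)(4i^2-1)}\le\frac2{9Bi^4}\,e^{-i^2/(2D)}.
$$

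The positive and negative parts of $\sigma$ have the same mass, and these bounds place it in $[1,1+4/B]$. Normalize the positive part to obtain $P^\circ$ and the negative part to obtain $P^+$. They agree to degree $D$ and have the required values at zero. Finally, since $4Bi^2/L=i^2/(2D)$,

$$
\sum_{t\in\Lambda}t\,e^{t/L}|\sigma(t)|\le3.2\,e^{1/16}+3.2\,e^{1/8}+\frac89\sum_{i\ge1}\frac1{i^2}\le9.
$$

Using $e^s\le1+se^s$, we get $\mathbb E[e^{X/L}]\le1+9/L\le e^{9/L}$ under both distributions. ∎

## Appendix B. Proof of Lemma 6

Take $P^\circ,P^+$ from Lemma 5 with $B=2$ and degree $\ell$. They are supported in $[0,H/4]$, and $P^\circ(0)\ge1/3$. Let $\sigma=P^\circ-P^+$. We add a small correction that raises the degree of agreement to $2D$.

Let $L_{-D},\dots,L_D$ be the Lagrange basis polynomials for the nodes $-D,\dots,D$. Define a signed measure on the points $Hj$, for $|j|\le D$, by

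$$
\sigma'(Hj):=-\sum_t\sigma(t)\,L_j(t/H).
$$

Every polynomial $f$ of degree at most $2D$ satisfies $f(t)=\sum_jf(Hj)L_j(t/H)$. Hence $\sigma+\sigma'$ annihilates all such polynomials.

For complex $\zeta$ with $|\zeta|=1/2$, Eq. (7) gives

$$
|L_j(\zeta)|=\beta_{|j|}\,\frac{|\zeta|}{|\zeta-j|}\prod_{i=1}^D\Big|1-\frac{\zeta^2}{i^2}\Big|\le2e^{-j^2/(2D)}.
$$

By Cauchy's estimates, on $[0,1/4]$ the polynomial $L_j$ is within $2^{1-\ell}e^{-j^2/(2D)}$ of its Taylor polynomial of degree $\ell$. Since $\sigma$ annihilates polynomials of degree at most $\ell$ and $\|\sigma\|_1\le2$,

$$
|\sigma'(Hj)|\le4\cdot2^{-\ell}e^{-j^2/(2D)}.
$$

The measure $\sigma'$ has total mass zero. Its positive and negative parts $\sigma'_+,\sigma'_-$ therefore have a common mass $w\le6D2^{-\ell}\le1/4$. Set

$$
W^\circ=\frac{P^\circ+\sigma'_+}{1+w},\qquad W^+=\frac{P^++\sigma'_-}{1+w}.
$$

These distributions agree to degree $2D$, and $W^\circ(\xi=0)\ge4/15>1/4$. Only the corrections contribute to $W^\circ(\xi<0)$ and to $W^+(\xi\le0)$, so both are at most $w$. Lastly, under either distribution,

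$$
\mathbb E\big[e^{\xi^2/(2DH^2)}\big]\le e^{1/(32D)}+12D2^{-\ell}\le1+\frac1{16D}+\frac1{2D}\le e^{1/D}. \qquad\blacksquare
$$
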